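# Learning from Near Misses: Infinite-Horizon Probabilistic Constraints with Unknown Disturbance Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control under an infinite-horizon joint chance constraint when the disturbance distribution, including its support, is unknown, and only $M$ samples are available before operation starts. We show that the constraint can be met if the disturbances are log-concave. We design a controller that keeps learning during operation, and prove that the probability that it ever violates the state constraint is $\tilde O(M^{-r/(D-r)})$. Here $r$ is a robustness margin of the system and $D$ bounds the diameter of the disturbance support. The bound is polynomial in the state dimension. It holds for linear systems with convex constraints and for nonlinear systems with a known recurrent set. We prove that no learning controller attains a better exponent in all dimensions. Under additional regularity conditions, we obtain a feasible controller whose cost is close to that of the best policy designed with full knowledge of the distribution. Finally, we show that no finite number of samples gives such a guarantee for Markov policies trained offline.

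## I. Introduction

Many safety-critical systems operate without a planned end time. A natural requirement for them is that the whole state trajectory remains in a safe set with a prescribed probability. This is an infinite-horizon joint chance constraint.

For a known disturbance distribution, joint chance constraints have been treated by risk allocation [1] and, over finite horizons, by state augmentation [2], [3]. Cordiano, He, and De Schutter [4] extend the augmentation to the infinite horizon. They learn a value function offline, evaluating expectations on a finite set of disturbance samples, and extract a Markov policy from it. They leave open how to bound the approximation error and how to scale with the system dimension.

When only samples are available, the infinite horizon is a basic obstacle. The scenario approach bounds the violation probability of one step by a quantity of order $1/M$ [5], which controls the average violation rate in closed loop [6]. Adding the disturbances observed online, as in learning-based tube methods [7], improves the order to $1/(M+t)$ at time $t$. However, the sum of these bounds still diverges. The support can be estimated within parametric families [8], but for general Markov decision processes, infinite-horizon safety cannot be learned from a bounded number of samples [9]. Recently, Wu, Ong, and Xue [10] obtained infinite-horizon guarantees for an unknown distribution. They assume that its support is known, so that a robust invariant set can be computed without data.

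The question that remains is whether finitely many samples can guarantee safety for all time when the support is unknown. We answer it for the nonparametric class of log-concave distributions. Call a disturbance a *near miss* if it leaves less than a margin $r$ between the next state and the complement of its intended set. Under log-concavity, a near-miss probability $p$ implies a violation probability $O(p^{1+\kappa})$, with $\kappa=r/(D-r)$. Near misses can be counted online, and $\sum_t (M+t)^{-1-\kappa}$ converges. Our contributions are the following.

*1) Safety for all time from finite data:* We construct a controller whose infinite-horizon risk is $\tilde O(M^{-\kappa})$, with polynomial dependence on the state dimension $n$ (Theorem 1). For linear systems, no invariant set has to be known. Over finite horizons the result also covers unbounded disturbances, with a sample size independent of the horizon.

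*2) Near-optimal performance:* We satisfy the chance constraint exactly, with a cost close to the optimum over all history-dependent policies that know the distribution (Theorem 2).

*3) Fundamental limits:* The exponent $\kappa$ is optimal. For fixed geometric parameters and $n\gtrsim\ln(n/\varepsilon)$, the number of samples needed for risk $\varepsilon$ is $(n/\varepsilon)^{D/r-1}$, up to logarithms and one factor of $n$ (Theorem 3). Moreover, every offline procedure that returns a Markov policy can fail completely, even for truncated Gaussian disturbances (Proposition 5).

Several ingredients have precedents. Proposition 1 is a variant of Borell's lemma [11]. Obtaining very small risks from few samples by scaling the disturbances or the constraints is due to Nemirovski and Shapiro [12], and is developed for static programs in [13]. Predicting upper bounds that an infinite i.i.d. sequence never exceeds is studied in [14]. Our covering argument follows [15], the averaging of staggered controllers comes from online optimization [16], and the final handover uses convex interpolation as in [17]. To our knowledge, the closed-loop guarantees and the matching exponent are new.

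Section II states the problem. Section III builds safe sets from samples, and Section IV turns them into a controller. Section V treats performance, Section VI gives the lower bounds, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Preliminaries and notation

We fix arbitrary norms on the state and input spaces. For a closed set $\mathcal K\subseteq\mathbb R^n$ and $a\ge0$, let
$$\mathcal K^{-a}:=\{z:\ z+e\in\mathcal K\ \text{ whenever }\|e\|\le a\}.$$
This set is closed, and $(\mathcal K^{-a})^{-b}=\mathcal K^{-(a+b)}$. In particular,
$$z\in\mathcal K^{-a},\quad \|z'-z\|\le s\le a\quad\Longrightarrow\quad z'\in\mathcal K^{-(a-s)}.\tag{1}$$
An $s$-net of a set is a subset within distance $s$ of each of its points. By volume comparison, every subset of a ball of radius $R$ in $\mathbb R^n$ has an $s$-net with at most $(1+2R/s)^n$ points.

A probability measure $\nu$ is *log-concave* if
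$$\nu\big((1-\delta)\mathcal A+\delta\mathcal C\big)\ge\nu(\mathcal A)^{1-\delta}\,\nu(\mathcal C)^{\delta}\tag{2}$$
for all nonempty compact sets $\mathcal A,\mathcal C$ and all $\delta\in(0,1)$. Every distribution with a log-concave density on an affine subspace satisfies (2) [11], [18]. Examples are Gaussian distributions, their truncations to convex sets, and uniform distributions on convex bodies.

The symbols $\tilde O$ and $\tilde\Omega$ hide constants and powers of logarithms of the parameters. Both may depend on the exponent $\kappa$ defined in (6).

### B. Problem statement

We consider the system
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\mathcal U\subseteq\mathbb R^m,\tag{3}$$
where the $d_t$ are i.i.d. with distribution $\nu$. The safe set is $\mathcal X\subseteq\mathbb R^n$, and $x_0\in\mathcal X$ is given. For $\gamma\in(0,1)$ and a stochastic history-dependent policy $\pi$, define
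$$V^\pi_{\rm cost}:=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\Big],\qquad V^\pi_{\rm risk}:=\mathbb P^\pi(\exists t\ge0:\ x_t\notin\mathcal X).$$
The problem of interest is that of [4], with additive disturbances and normalized cost:
$$V^\star(\varepsilon):=\inf\{V^\pi_{\rm cost}:\ V^\pi_{\rm risk}\le\varepsilon\}.\tag{4}$$

A *learning controller* knows $f,\ell,\mathcal X,\mathcal U$, but not $\nu$. It receives $M$ independent prior samples $d_{-M},\dots,d_{-1}$ from $\nu$. During operation it recovers $d_t$ from (3), so it holds $M+t$ samples at time $t$. All probabilities include the prior samples. A learning controller is therefore a stochastic policy for (4).

**Assumption 1.** The functions $f$ and $\ell$ are continuous, $0\le\ell\le1$, the sets $\mathcal X$ and $\mathcal U$ are compact, and $\nu$ is log-concave.

Let $\mathcal Y:=f(\mathcal X\times\mathcal U)$, and let $R$ bound the diameters of $\mathcal X$ and $\mathcal Y$. For a known margin $r>0$ and a level $\alpha\in[0,1)$, define
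$$\operatorname{Pre}(\mathcal K):=\big\{x\in\mathcal X:\ \exists u\in\mathcal U,\ \ \nu\{d: f(x,u)+d\notin\mathcal K^{-r}\}\le\alpha\big\}.\tag{5}$$

**Assumption 2.** One of the following holds.

- *Convex case.* The map $f$ is affine, $\mathcal X$ and $\mathcal U$ are convex, and some nonempty closed set satisfies $\mathcal K\subseteq\operatorname{Pre}(\mathcal K)$. This set is unknown.
- *Recurrent case.* There are closed sets $\mathcal K_0,\dots,\mathcal K_H\subseteq\mathcal X$, with $H\ge1$, such that $\mathcal K_{h+1}\subseteq\operatorname{Pre}(\mathcal K_h)$ and $\emptyset\ne\mathcal K_0\subseteq\mathcal K_H$. Only $H$ and $\mathcal K:=\mathcal K_0$ are known.

For the infinite horizon we take $\alpha=0$. The convex case then asks for a robust controlled invariant set with some slack. Without the slack, such sets are known to underlie infinite-horizon safety [10], [19]. The recurrent case asks that some unknown feedback can return the state to a known region. Positive values of $\alpha$ serve only to include unbounded disturbances over finite horizons.

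Let $D>r$ be any number with $D\ge\min\{R,\operatorname{diam}\operatorname{supp}\nu\}$, and set
$$\kappa:=\frac{r}{D-r}.\tag{6}$$
Assumption 2 implies $R\ge2r$, so $D=R$ is always admissible. Our controllers do not use $D$.

As an illustration, the unicycle of [4] has $f(x,u)=x+0.8(\cos u,\sin u)$ and disturbances of Euclidean norm below $0.425$. The disc of radius $2$ around the origin is safe, and steering towards the origin maps it into the disc of radius $1.2$. Hence the recurrent case holds with $H=1$, $\alpha=0$, $r=0.375$, and $D=0.85$, which gives $\kappa=15/19$.

## III. Sample-based safe sets

We first relate violations to near misses. We then use this relation in a backward recursion on the samples.

### A. Near misses and violations

**Proposition 1.** Let $\mathcal G\subseteq\mathbb R^n$ be closed with diameter at most $R$, and let $0<a<D$. If $p:=\nu(\mathbb R^n\setminus\mathcal G^{-a})$, then
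$$\nu(\mathbb R^n\setminus\mathcal G)\le(2p)^{D/(D-a)}.\tag{7}$$

*Proof.* We may assume $p<1/2$. Put $\delta:=a/D$ and $\mathcal C:=\mathcal G^{-a}\cap\operatorname{supp}\nu$. Let $\mathcal A$ be a nonempty compact subset of $\operatorname{supp}\nu\setminus\mathcal G$. If there is none, (7) is trivial.

We claim that $(1-\delta)\mathcal A+\delta\mathcal C$ does not meet $\mathcal G^{-a}$. Suppose that $z=(1-\delta)b+\delta c\in\mathcal G^{-a}$, with $b\in\mathcal A$ and $c\in\mathcal C$. If $\operatorname{diam}\operatorname{supp}\nu\le D$, then $\|b-z\|=\delta\|b-c\|\le a$. Otherwise $D\ge R$. Since $\mathcal G$ contains the balls of radius $a$ around $z$ and $c$, we have $\|z-c\|\le R-2a$, and so
$$\|b-z\|=\frac{a}{D-a}\|z-c\|\le a.$$
In both cases $b\in\mathcal G$, which is a contradiction.

By (2), we obtain $p\ge\nu(\mathcal A)^{1-\delta}(1-p)^\delta\ge\nu(\mathcal A)^{1-\delta}/2$. Taking the supremum over $\mathcal A$ proves (7). ∎

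Note that $\mathcal G$ need not be convex, and that the dimension does not appear in (7).

### B. Backward recursion

Let $M\ge3$ and $s:=r/(12\ln M)$. In the convex case, set $H:=\lceil R/s\rceil+1$, $\mathcal X_{\rm f}:=\mathcal X$, and $\mathcal K_h:=\mathcal K$ for all $h$. In the recurrent case, set $\mathcal X_{\rm f}:=\mathcal K_0$. For $j\ge H$, define
$$k_j:=\big\lceil\log_2(2H)+n\log_2(1+2R/s)+(\log_2j)^2\big\rceil.\tag{8}$$

> **Algorithm 1: Computing a plan from $j$ samples**
>
> 1. Form disjoint batches $0,\dots,H-1$ of $N:=\lfloor j/H\rfloor$ samples each. Set $\widehat{\mathcal K}_0:=\mathcal X_{\rm f}$.
> 2. For $h=0,\dots,H-1$:
>    - let $\widehat{\mathcal Y}_h$ be the set of $y\in\mathcal Y$ such that $y+d\in\widehat{\mathcal K}_h^{-(r-2s)}$ for all but at most $k_j$ samples $d$ of batch $h$;
>    - let $\widehat{\mathcal K}_{h+1}:=\{x\in\mathcal X:\ f(x,u)\in\widehat{\mathcal Y}_h\text{ for some }u\in\mathcal U\}$.

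We call the resulting family of sets a *plan*. By induction, these sets are compact and have closed graphs as functions of the samples. All selections below can therefore be made Borel measurable, for instance lexicographically.

**Proposition 2.** Let Assumptions 1 and 2 hold, and let $j\ge H$ and $j\alpha\le1$. With probability at least $1-j^{-\log_2j}$, the plan is *good*, meaning that:

1. $\mathcal K_h\subseteq\widehat{\mathcal K}_h$ for all $h\le H$;
2. for all $h<H$ and $y\in\widehat{\mathcal Y}_h$,
$$\nu\{d:\ y+d\notin\widehat{\mathcal K}_h^{-2s}\}\le\rho_j:=\Big(\frac{12Hk_j}{j}\Big)^{1+\kappa'},\qquad 1+\kappa':=\frac{D}{D-r+6s}.\tag{9}$$

*Proof.* Write $k=k_j$, and fix an $s$-net of $\mathcal Y$ with at most $(1+2R/s)^n$ points. For each $h<H$ and each net point $y'$, we exclude two events.

First, suppose that the set $\{d:y'+d\notin\mathcal K_h^{-(r-s)}\}$ has probability at most $\alpha$. It contains more than $k$ samples of batch $h$ with probability at most $(N\alpha)^{k+1}/(k+1)!\le2^{-k}$.

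Second, condition on batches $0,\dots,h-1$, which determine $\widehat{\mathcal K}_h$. Suppose that the set $\{d:y'+d\notin\widehat{\mathcal K}_h^{-(r-3s)}\}$ has probability $p>3k/N$. The number $Z$ of samples of batch $h$ in it satisfies
$$\mathbb P(Z\le k)\le2^k\,\mathbb E[2^{-Z}]=2^k(1-p/2)^N\le2^ke^{-3k/2}\le2^{-k}.$$

By (8), the union of all these events has probability at most $j^{-\log_2j}$. Assume that none occurs.

We prove the first property by induction, the case $h=0$ being clear. Let $x\in\mathcal K_{h+1}$, take $u$ as in (5), and let $y'$ be a net point within distance $s$ of $y=f(x,u)$. By (1), the first set above has probability at most $\alpha$. Hence all but $k$ samples of batch $h$ satisfy $y'+d\in\mathcal K_h^{-(r-s)}$. For these samples, $y+d\in\mathcal K_h^{-(r-2s)}\subseteq\widehat{\mathcal K}_h^{-(r-2s)}$. Thus $x\in\widehat{\mathcal K}_{h+1}$.

For the second property, let $y\in\widehat{\mathcal Y}_h$, with a net point $y'$ within distance $s$. By (1), the second set above contains at most $k$ samples of batch $h$, so its probability is at most $3k/N\le6Hk/j$. Using (1) again,
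$$\nu\{d:\ y+d\notin\widehat{\mathcal K}_h^{-(r-4s)}\}\le6Hk/j.$$
Proposition 1 with $\mathcal G=\widehat{\mathcal K}_h^{-2s}-y$ and $a=r-6s$ now gives (9). ∎

## IV. Online learning algorithm

A plan lasts for $H$ steps, so it must be renewed. In the recurrent case, each plan ends where the next one can start. In the convex case, the current state may lie outside every set of a new plan. We resolve this by averaging $H$ plans with staggered starting times.

### A. Algorithm design

A *copy* consists of a plan, a level $h\in\{1,\dots,H\}$, and a virtual state $z\in\widehat{\mathcal K}_h$. It *proposes* an input $v\in\mathcal U$ with $y:=f(z,v)\in\widehat{\mathcal Y}_{h-1}$. It *fails* at time $t$ if $y+d_t\notin\widehat{\mathcal K}_{h-1}^{-2s}$.

For later use, we describe the convex case for the system
$$z_{t+1}=f(z_t,v_t)+d_t+w_t,\tag{10}$$
where $w_t$ is an additional known term that may depend on $d_t$. In this section, $w_t=0$ and $(z_t,v_t)=(x_t,u_t)$.

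> **Algorithm 2: Online safety controller**
>
> *Recurrent case.* Use one copy, whose state is $x_t$. At $t=0,H,2H,\dots$, give it level $H$ and the plan computed from all $M+t$ samples. At each step, apply its proposal and lower its level by one.
>
> *Convex case.* Use copies $z_t^1,\dots,z_t^H$, indexed by level. Initially, all have state $x_0$ and the plan computed from the prior samples. At time $t$:
>
> 1. Collect the proposals $v_t^h$, set $y_t^h:=f(z_t^h,v_t^h)$, and apply $v_t:=\frac1H\sum_hv_t^h$.
> 2. Observe $d_t$ and compute a plan from all $M+t+1$ samples. Create a copy with this plan and any state $z_{t+1}^H\in\widehat{\mathcal K}_H$.
> 3. Remove the copy of level $1$. The other old copies keep their plans and move to
> $$z_{t+1}^{h-1}:=y_t^h+d_t+e_t,\qquad e_t:=\frac{y_t^1+d_t-z_{t+1}^H+Hw_t}{H-1}.\tag{11}$$
>
> If a step cannot be carried out, stop and output a fixed input from then on.

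The correction $e_t$ spreads the effect of replacing one copy over the remaining ones.

**Proposition 3.** In the convex case, suppose that each $z_t^h$ lies in the set $\widehat{\mathcal K}_h$ of its plan and that $z_t=\frac1H\sum_hz_t^h$. If no copy fails at time $t$, then $f(z_t,v_t)+d_t\in\mathcal X$. If, in addition, the new plan is good and $\|w_t\|\le s/2$, then the same hypotheses hold at time $t+1$, and $z_{t+1}\in\mathcal X$.

*Proof.* By convexity, $v_t\in\mathcal U$. Since $f$ is affine, $f(z_t,v_t)+d_t$ is the average of the points $y_t^h+d_t\in\mathcal X$, which proves the first claim.

A good plan has $\widehat{\mathcal K}_H\supseteq\mathcal K\ne\emptyset$, so the new copy exists. Both $y_t^1+d_t$ and $z_{t+1}^H$ lie in $\mathcal X$, and therefore
$$\|e_t\|\le\frac{R}{H-1}+2\|w_t\|\le2s.$$
As no copy fails, $z_{t+1}^{h-1}\in\widehat{\mathcal K}_{h-1}$ for $h\ge2$. Summing (11) gives
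$$\sum_{h=1}^Hz_{t+1}^h=\sum_{h=1}^H(y_t^h+d_t)+Hw_t=Hz_{t+1}.$$
Hence $z_{t+1}$ is the average of the copies, and it lies in $\mathcal X$. ∎

### B. Safety analysis

We can now state the main safety guarantee. For $T=\infty$, its condition on $\alpha$ reads $\alpha=0$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $M\ge\max\{3,H\}$ and $T\in\mathbb Z_{\ge1}\cup\{\infty\}$ satisfy $\alpha\le1/(M+T)$. For every $x_0\in\mathcal K$, Algorithm 2 achieves
$$\mathbb P(\exists t\le T:\ x_t\notin\mathcal X)\le\bar\varepsilon(M):=C_\kappa H^{2+\kappa}k_M^{1+\kappa}M^{-\kappa},\tag{12}$$
where $C_\kappa$ depends only on $\kappa$. Consequently, risk $\varepsilon$ is achieved with
$$M=\tilde O\big(nH\,(nH^2/\varepsilon)^{1/\kappa}\big)$$
prior samples. In the convex case, $H=\tilde O(R/r)$.

*Proof.* Let $\mathcal E$ be the event that some plan computed up to time $T$ is not good, or that some copy fails before time $T$. Outside $\mathcal E$, no violation occurs. In the convex case, this follows from $x_0\in\mathcal K\subseteq\widehat{\mathcal K}_h$ and Proposition 3. In the recurrent case, each cycle starts in $\mathcal K_0\subseteq\mathcal K_H\subseteq\widehat{\mathcal K}_H$ and passes through $\widehat{\mathcal K}_{H-1},\dots,\widehat{\mathcal K}_0=\mathcal K_0$.

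The plan and the proposal of a copy are determined before $d_t$ is drawn. Hence a copy with a good plan from $j$ samples fails with conditional probability at most $\rho_j$. The initial plan is used for at most $H^2$ proposals, and each later plan for at most $H$. By Proposition 2,
$$\mathbb P(\mathcal E)\le\sum_{j\ge M}j^{-\log_2j}+H^2\rho_M+H\sum_{j>M}\rho_j.\tag{13}$$

The first sum is at most $M^{-\kappa}$ times a constant depending on $\kappa$. For the other terms, $6s\le r/2$ gives $\kappa/(2+\kappa)\le\kappa'\le\kappa$. For $2^iM\le j<2^{i+1}M$, we have $k_j\le2k_M(i+2)^2$. Therefore
$$\sum_{j\ge M}\rho_j\le(24Hk_M)^{1+\kappa}M^{-\kappa'}\sum_{i\ge0}(i+2)^{2+2\kappa}\,2^{-i\kappa/(2+\kappa)},$$
and the last series converges. Since $H\le M$, also $H\rho_M\le(12Hk_M)^{1+\kappa}M^{-\kappa'}$. Finally,
$$\kappa-\kappa'\le\frac{6sD}{(D-r)^2}=\frac{\kappa(1+\kappa)}{2\ln M},$$
so $M^{-\kappa'}\le e^{\kappa(1+\kappa)/2}M^{-\kappa}$. Substituting in (13) proves (12). The sample size follows from $k_M=\tilde O(n)$. ∎

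Note that the estimate $\mathbb P(\mathcal E)\le\bar\varepsilon(M)$ holds for any causal choice of the initial copies and of the terms $w_t$. We use this in the next section.

## V. Near-optimal performance

We now return to (4), with any initial state $x_0\in\mathcal X$. We learn a policy for a finite horizon and then hand control over to Algorithm 2. This requires some regularity.

**Assumption 3.** Assumption 2 holds with $\alpha=0$. There is a known constant $G\ge\max\{2,R\}$ such that:

- $f$ and $\ell$ are $G$-Lipschitz with respect to $\|x\|+\|u\|$;
- $x_0$, $f(0,0)$, and all points of $\mathcal U$ and $\operatorname{supp}\nu$ have norm at most $G$;
- $|\nu(\mathcal A+g)-\nu(\mathcal A)|\le G\|g\|$ for all Borel sets $\mathcal A$ and all $g\in\mathbb R^n$.

In the recurrent case, a time $\tau(\zeta)$ with the following property is also known for each $\zeta>0$. Some policy, which may depend on $\nu$, drives every $x\in\mathcal X$ safely into $\mathcal K_0$ at time $\tau(\zeta)$ with probability at least $S(x)-\zeta$. Here $S(x)$ is the supremum over policies of the infinite-horizon safety probability from $x$.

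A compactly supported log-concave density on $\mathbb R^n$ satisfies the third condition for some $G$, since it is bounded and unimodal along every line. Only $\ln G$ enters our bounds, so a crude value suffices. The condition on $\tau$ says that returning to $\mathcal K_0$ sacrifices little safety. No such condition is needed in the convex case.

### A. Finite-horizon problem

For integers $T\ge T_1\ge1$, define
$$W^\pi_{\rm cost}:=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t<T_1}\gamma^t\ell(x_t,u_t)\Big],\qquad W^\pi_{\rm risk}:=1-\mathbb E^\pi\big[\xi_T\mathbf 1_{x_T\in\mathcal X_{\rm f}}\big],$$
where $\xi_t:=\prod_{i\le t}\mathbf 1_{x_i\in\mathcal X}$ is the auxiliary state of [2]–[4]. The next result combines standard sample-based dynamic programming with the policy mixing of [3].

**Proposition 4.** Let Assumptions 1 and 3 hold, and let $\zeta\in(0,1/2)$ and $\varepsilon'\ge0$. From $O(nT^4\zeta^{-2}\ln(GT/\zeta))$ samples, one can construct a random policy $\bar\pi$ such that
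$$\mathbb E[W^{\bar\pi}_{\rm risk}]\le\varepsilon'+6\zeta,\qquad\mathbb E[W^{\bar\pi}_{\rm cost}]\le W^\pi_{\rm cost}+6\zeta$$
whenever $\pi$ is a policy with $W^\pi_{\rm risk}\le\varepsilon'$. Each realization of $\bar\pi$ is a Borel function of $(t,x_t,\xi_t)$, defined for all $x_t\in\mathbb R^n$.

*Proof.* By induction, reachable states satisfy $\|x_t\|\le G(3G)^t$. For $t<T$, the points $f(x_t,u)$ lie in the ball of radius $G(3G)^T$. Put $\omega:=\zeta/(8TG^2)$. Let $q$ map $\mathbb R^n$ to a nearest point of an $\omega$-net of this ball, whose cardinality has logarithm $O(nT\ln(GT/\zeta))$. Let $\mathcal U'$ be a finite $\omega$-net of $\mathcal U$, and let $\Lambda$ be a $\zeta$-net of $[0,1]$ with at most $2/\zeta$ points.

Write $L_\lambda^\pi:=(1-\lambda)W^\pi_{\rm cost}+\lambda W^\pi_{\rm risk}$. For $\lambda\in\Lambda$, this objective has stage cost $c_t:=(1-\lambda)(1-\gamma)\gamma^t\ell\,\mathbf 1_{t<T_1}$ and terminal cost $\widehat J_T(x,\xi):=\lambda(1-\xi\mathbf 1_{x\in\mathcal X_{\rm f}})$. Going backwards in time, define
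$$Q_t(y,\xi):=\int\widehat J_{t+1}(y+d,\ \xi\mathbf 1_{y+d\in\mathcal X})\,\nu(\mathrm dd).$$
Let $\widehat Q_t$ be the corresponding average over a fresh batch of samples, and set
$$\widehat J_t(x,\xi):=\min_{u\in\mathcal U'}\big\{c_t(x,u)+\widehat Q_t(q(f(x,u)),\xi)\big\}.$$
Let $\pi_\lambda$ apply a minimizer.

All these functions take values in $[0,1]$. By Assumption 3, $Q_t$ is therefore $G$-Lipschitz in $y$. By Hoeffding's inequality, conditionally on the batches of later times, batches of size $O(nT^3\zeta^{-2}\ln(GT/\zeta))$ give $|\widehat Q_t-Q_t|\le\zeta/(4T)$ at all net points, for all $t,\xi,\lambda$, with probability at least $1-\zeta/2$.

The two nets add an error of at most $(2G+G^2)\omega\le\zeta/(4T)$. Hence, for reachable $x$ and all $u\in\mathcal U$,
$$\widehat J_t(x,\xi)\le c_t(x,u)+Q_t(f(x,u),\xi)+\frac{\zeta}{2T}.$$
For the input of $\pi_\lambda$, the reverse inequality holds with $-\zeta/(2T)$ as the last term. Summing along trajectories gives, for every policy $\pi$,
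$$L_\lambda^{\pi_\lambda}\le\widehat J_0(x_0,1)+\zeta/2\le L_\lambda^\pi+\zeta.$$

Since $L_\lambda$ is $1$-Lipschitz in $\lambda$, every $\lambda\in[0,1]$ has some $\lambda'\in\Lambda$ with $L_\lambda^{\pi_{\lambda'}}\le L_\lambda^\pi+3\zeta$. By the minimax theorem for matrix games, some mixture of the policies $\pi_{\lambda'}$ exceeds both $W^\pi_{\rm cost}$ and $W^\pi_{\rm risk}$ by at most $3\zeta$.

With $O(T\zeta^{-2}\ln(1/\zeta))$ further samples, simulate each $\pi_{\lambda'}$ and estimate both criteria. All estimates are within $\zeta$ with probability at least $1-\zeta/2$. Draw $\bar\pi$ from a mixture of least estimated cost among those with estimated risk at most $\varepsilon'+4\zeta$, or arbitrarily if there is none. When all estimates are accurate, the mixture found above is admissible, and the claimed bounds hold with $5\zeta$. The remaining event has probability at most $\zeta$. ∎

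### B. Handover to the safety controller

In the convex case, the finite-horizon policy may end in a state from which safety is impossible. We avoid this by giving Algorithm 2 a tiny share of the input at the start, and increasing that share geometrically.

**Theorem 2.** Let Assumptions 1–3 hold, let $0<\eta\le\varepsilon<1$, and suppose that (4) is feasible at risk level $\varepsilon-\eta$. There is a learning controller with
$$V_{\rm risk}\le\varepsilon,\qquad V_{\rm cost}\le V^\star(\varepsilon-\eta)+\eta,$$
that uses
$$M=\tilde O\Big(\frac{nT^4}{\eta^2}+nH\Big(\frac{nH^2}{\eta}\Big)^{1/\kappa}\Big)\tag{14}$$
prior samples. In the convex case, $H=\tilde O(R/r)$ and $T=\tilde O\big(R/(r(1-\gamma))\big)$. In the recurrent case, $T=\tilde O(1/(1-\gamma))+\tau(\eta/9)$.

*Proof.* Put $\zeta:=\eta/9$, $\varepsilon':=\varepsilon-\eta+\zeta$, and $T_1:=\lceil\ln(1/\zeta)/(1-\gamma)\rceil$. The cost from time $T_1$ onwards is at most $\gamma^{T_1}\le\zeta$. With $T$ as specified below, choose $M$ large enough for Proposition 4 and for $\bar\varepsilon(M)\le\zeta$. Since $H$ and $T$ depend at most logarithmically on $M$, the size (14) suffices. Let $\pi$ be any policy with $V^\pi_{\rm risk}\le\varepsilon-\eta$.

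*Recurrent case.* Set $T:=T_1+\tau(\zeta)$. Following $\pi$ until time $T_1$, and then the policy of Assumption 3, gives $W_{\rm risk}\le\varepsilon'$ and $W_{\rm cost}\le V^\pi_{\rm cost}$. Our controller runs $\bar\pi$ until time $T$ and then starts Algorithm 2. Its risk is at most $\varepsilon'+6\zeta+\bar\varepsilon(M)\le\varepsilon$, and its cost is at most $V^\pi_{\rm cost}+7\zeta$.

*Convex case.* Here $\mathcal X_{\rm f}=\mathcal X$, so $W^\pi_{\rm risk}\le\varepsilon'$ for every $T$. Define
$$\theta_t:=\min\Big\{1,\Big(1+\frac{s}{2R}\Big)^{t-T}\Big\},$$
and take the least $T\ge T_1$ such that
$$(2G)^{T_1+1}\theta_{T_1}\le\zeta.\tag{15}$$
This $T$ has the stated order.

Run Algorithm 2 on the virtual system (10). Start from arbitrary copies $z_0^h\in\widehat{\mathcal K}_h$, let $z_0$ be their average, and set $w_0:=0$. Run $\bar\pi$ on a second virtual trajectory $(\bar x_t,\bar u_t)$, with $\bar x_0:=x_0$ and
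$$\bar x_1:=f(x_0,\bar u_0)+d_0+g,\qquad\bar x_{t+1}:=f(\bar x_t,\bar u_t)+d_t\quad(1\le t<T),$$
where
$$g:=\frac{\theta_1}{1-\theta_1}\big(f(x_0,\bar u_0)-f(z_0,v_0)\big).$$
If Algorithm 2 cannot start, take $g:=0$. In either case, $\|g\|\le2G\theta_1$.

The true inputs are $u_0:=\bar u_0$ and $u_t:=(1-\theta_t)\bar u_t+\theta_tv_t$ for $t\ge1$. For $1\le t<T$, we choose
$$w_t:=\frac{\theta_{t+1}-\theta_t}{\theta_{t+1}}\big(\bar x_{t+1}-f(z_t,v_t)-d_t\big).$$
For $t\ge T$, we have $u_t=v_t$ and take $w_t:=0$. Since $f$ is affine, these definitions give, by induction,
$$x_t=(1-\theta_t)\bar x_t+\theta_tz_t,\qquad t\ge1,\tag{16}$$
as long as Algorithm 2 runs.

We first bound the risk. Suppose that $\mathcal E$ does not occur and that $\bar x_t\in\mathcal X$ for all $t\le T$. At each step, the first claim of Proposition 3 gives $f(z_t,v_t)+d_t\in\mathcal X$. Hence $\|w_t\|\le\frac{s}{2R}R=s/2$, and the second claim applies. By induction, $z_t\in\mathcal X$ for all $t$, and (16) gives $x_t\in\mathcal X$ for all $t$.

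Conditionally on the prior samples and on $\bar\pi$, the vector $g$ is fixed. The trajectory $(\bar x_t,\bar u_t)$ is then the closed loop of $\bar\pi$ with $d_0$ replaced by $d_0+g$. Its distribution is within total variation distance $G\|g\|\le2G^2\theta_1\le\zeta$ of the unshifted one. Therefore
$$V_{\rm risk}\le(\varepsilon'+6\zeta)+\zeta+\bar\varepsilon(M)\le\varepsilon.$$

We now bound the cost. For $t<T_1$, we always have $\|u_t-\bar u_t\|\le2G\theta_{T_1}$, even if Algorithm 2 has stopped. Starting from $\|x_1-\bar x_1\|=\|g\|$, the Lipschitz property gives $\|x_t-\bar x_t\|\le(2G)^t\theta_{T_1}$. By (15), the stage costs of the two trajectories differ by at most $\zeta$. Adding the total variation error and the tail yields
$$V_{\rm cost}\le(V^\pi_{\rm cost}+6\zeta)+3\zeta=V^\pi_{\rm cost}+\eta.$$

In both cases the controller does not depend on $\pi$, so we may take the infimum over $\pi$. ∎

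Note that the competing policies need no safety margin. Moreover, mixing policies shows that $V^\star$ is convex. If (4) is feasible at a level $\varepsilon-\varsigma$ with $\varsigma\ge\eta$, the cost in Theorem 2 is thus at most $V^\star(\varepsilon)+\eta+\eta/\varsigma$.

## VI. Fundamental limits

In this section we use the infinity norm and the system
$$x_{t+1}=d_t-u_t,\qquad x_0=0.\tag{17}$$
It can be read as the allocation of a limited reserve $u_t$ against random demands $d_t$.

### A. Optimality of the exponent

The difficulty for any controller is that the first informative disturbance may already cause a violation.

**Theorem 3.** Let $r\in(0,1)$ and $D=1$. Let $n\ge b>3/(1-r)$ be integers, and put $c:=1-r-3/b$ and $\kappa_b:=1/c-1$. There are polytopes $\mathcal X,\mathcal U\subseteq\mathbb R^n$, with $R=3$, that have the following property. For every $M\ge2$ and every learning controller for (17), some log-concave $\nu$ supported in $[0,1]^n$ satisfies both cases of Assumption 2, with $\alpha=0$, $\mathcal K=\mathcal X$, and $H=1$, and gives
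$$V_{\rm risk}\ge1-\exp\Big(-\Big\lfloor\frac nb\Big\rfloor\frac{\ln(2M)}{4b}(2M)^{-\kappa_b}\Big).\tag{18}$$
In particular, if $b=\lceil6(1+\kappa)^2\ln(2M)\rceil\le n$, then
$$V_{\rm risk}\ge1-\exp\big(-c_\kappa\,nM^{-\kappa}/\ln M\big),\tag{19}$$
where $c_\kappa>0$ depends only on $\kappa$.

*Proof.* Form $L:=\lfloor n/b\rfloor$ disjoint blocks of $b$ coordinates. Let $\mathcal X:=[-2,c+r]^n$. Let $\mathcal U$ consist of the nonnegative vectors that vanish outside the blocks and sum to at most $1-c$ in each block.

Choose a hidden coordinate $\iota_l$ uniformly and independently in each block $l$. Given these, let the coordinates of $d$ be independent, with density proportional to $e^{-ad_i}$, where $a:=\ln(2M)/c$. Hidden coordinates range over $[0,1]$, and all others over $[0,c]$. This distribution is log-concave. The input that places $1-c$ on each hidden coordinate gives $d-u\in[-1,c]^n\subseteq\mathcal X^{-r}$, so Assumption 2 holds.

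We generate each $d_t$, $t\ge-M$, in two steps. First draw a base vector with independent coordinates and density proportional to $e^{-ad_i}$ on $[0,c]$. Then, independently in each block and with probability
$$p:=\frac{e^{-ac}-e^{-a}}{1-e^{-a}}\le\frac1{2M},$$
replace the hidden coordinate by a draw from the density proportional to $e^{-ad_i}$ on $(c,1]$. Let $t_l$ be the first replacement time in block $l$, and let $Z_l$ be the value drawn then. The times $t_l$ are independent and almost surely finite, and $\mathbb P(t_l\ge0)=(1-p)^M\ge1/2$.

Condition on the base vectors, the replacement times, and the internal randomness of the controller. Reveal the hidden coordinates and replacement values block by block, in order of increasing $t_l$, breaking ties by index. If $t_l\ge0$, the input $u_{t_l}$ is determined by the blocks already revealed, and $(\iota_l,Z_l)$ is independent of those blocks.

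At least half of the coordinates of $u_{t_l}$ in block $l$ are at most $2/b$. If $\iota_l$ is one of them and $Z_l>1-1/b$, the next state has a coordinate above $1-3/b=c+r$, which is a violation. This event is determined once block $l$ is revealed. Its conditional probability is at least
$$\frac12\cdot\frac{e^{-a}(e^{a/b}-1)}{e^{-ac}-e^{-a}}\ \ge\ \frac{a}{2b}e^{-a(1-c)}\ \ge\ \frac{\ln(2M)}{2b}(2M)^{-\kappa_b}=:q.$$
Consequently,
$$\mathbb P(\text{no violation})\le\mathbb E\big[(1-q)^{\#\{l:\,t_l\ge0\}}\big]\le(1-q/2)^L\le e^{-Lq/2}.$$
This is an average over the hidden coordinates, so (18) holds for some choice of them.

For the stated value of $b$, we have $c\ge(1-r)/2$. Since $1+\kappa=1/(1-r)$,
$$\kappa_b-\kappa=\frac{3}{bc(1-r)}\le\frac1{\ln(2M)}.$$
Together with $\lfloor n/b\rfloor\ge n/(2b)$, this gives (19). ∎

Since $\kappa_b\to\kappa$ as $b\to\infty$, every exponent larger than $\kappa$ fails in some fixed dimension. For $\varepsilon\le1/2$ and $n$ at least a $\kappa$-dependent multiple of $\ln(n/\varepsilon)$, (19) shows that $\tilde\Omega((n/\varepsilon)^{1/\kappa})$ samples are necessary. On the same systems, Theorem 1 shows that $\tilde O(n(n/\varepsilon)^{1/\kappa})$ are sufficient.

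### B. Offline learning of Markov policies

Call a policy *Markov* if, before the first violation, $u_t$ is drawn from a kernel $\mu_t(\cdot\mid x_t)$. This includes all Markov policies on the augmented state space of [4], whose additional states record only the time and the occurrence of the first violation.

Consider (17) with
$$n=2,\qquad\mathcal X=[-1,23/30]^2,\qquad\mathcal U=\{u\ge0:\ u_1+u_2\le1/3\}.$$
Let $\nu_1$ be the Gaussian distribution $\mathcal N(0,\sigma^2I)$ truncated to $[0,1]\times[0,2/3]$, and let $\nu_2$ be its mirror image. Write $\mathsf e_i$ for the $i$th unit vector. Under $\nu_i$, the constant input $\mathsf e_i/3$ is safe with margin $r=1/10$. Theorem 1 therefore gives risk $\tilde O(M^{-1/9})$, uniformly in $\sigma$ and $i$.

**Proposition 5.** Fix $M$ and any possibly randomized procedure that maps $M$ samples to a Markov policy. There are $\sigma>0$ and $i\in\{1,2\}$ such that, under $\nu_i$, the procedure returns a policy with $V_{\rm risk}=1$ with probability at least $1/3$.

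*Proof.* For a Markov policy, define
$$p_t^i:=\int_{[0,1/3]^2}\mu_t(\{u:u_i\le1/6\}\mid x)\,\mathrm dx.$$
Every input has a coordinate of at most $1/6$, so $p_t^1+p_t^2\ge1/9$. Hence $\sum_tp_t^i=\infty$ for at least one $i$.

Under $\nu_i$, the conditional density of $x_t$ given the past is bounded below on $[0,1/3]^2$ by a positive constant, for all $t\ge1$. A violation follows whenever $u_{t,i}\le1/6$ and $d_{t,i}>14/15$. Given safety up to time $t-1$, a violation by time $t+1$ thus has probability at least $c_\sigma p_t^i$, for some $c_\sigma>0$. If $\sum_tp_t^i$ diverges, it diverges along the times of one parity. The product of the factors $1-c_\sigma p_t^i$ along those times is zero, so $V_{\rm risk}=1$.

Choose $\sigma$ so small that all $M$ samples lie in $[0,2/3]^2$ with probability at least $2/3$. Conditionally on this event, the returned policy has the same distribution under $\nu_1$ and $\nu_2$. For some $i$, its series $\sum_tp_t^i$ diverges with conditional probability at least $1/2$. ∎

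Note that the obstruction does not depend on how accurately a value function is fitted to the samples.

### C. Role of the assumptions

Two variants of this example show that the main assumptions cannot simply be dropped.

First, replace $\nu_i$ by the distribution that equals $\mathsf e_i$ with probability $p$ and $0$ otherwise. The margin is unchanged, but log-concavity is lost. At the first nonzero disturbance, the input is independent of $i$. Every learning controller therefore has risk at least $(1-p)^M/2$ for some $i$, and $p$ can be arbitrarily small.

Second, keep the truncated Gaussian distributions and add an undisturbed state $\chi\in[-2,2]$. Let $\chi_0=0$ and $\chi_{t+1}=\operatorname{sat}(3\chi_t+a_t)$, where $\operatorname{sat}$ is the projection onto $[-1,1]$ and $a_t\in\{-1,1\}$ is the only input. In (17), set $u_t=(1+\chi_{t+1},\,1-\chi_{t+1})/6$. The first input now fixes the allocation forever. The correct choice leads to an invariant set with margin $1/10$, while the wrong one causes a violation almost surely. As in Proposition 5, every learning controller has risk at least $1/3$ for some $\sigma$ and $i$. For nonlinear systems, an unknown invariant set is thus not enough.

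## VII. Conclusions

We have shown that infinite-horizon joint chance constraints can be satisfied from finitely many prior samples of a log-concave disturbance with unknown support. The controller learns from near misses during operation, which makes its violation probabilities summable. Its risk decays as $M^{-r/(D-r)}$ up to logarithmic factors, and this exponent is optimal. Near-optimal cost is attainable with a sample size polynomial in the state dimension, whereas Markov policies trained offline cannot guarantee feasibility.

Our guarantees concern the number of samples. The backward recursions can still require computation exponential in the dimension, and efficient implementations are a natural next step. Other open topics are unknown dynamics, non-additive disturbances, and the remaining factor of $n$ between the upper and lower bounds.
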